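# The One-Third and One-Half Laws of Optimal Commitment in Gaussian One-Level Tree Polymatrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a one-level tree polymatrix game, a leader uses one mixed strategy against many followers who do not interact. Her optimal commitment is Poly-APX-hard to compute. We ask what it looks like in a typical game. There are $n$ followers with a fixed number $k\ge2$ of actions each, the leader has $m=n^{\beta+o(1)}$ actions with $\beta>0$, and all payoffs are independent standard Gaussians. All results hold with high probability as $n\to\infty$, for both optimistic and pessimistic followers.

If $\beta>2/3$, every near-optimal commitment puts probability $1/3+o(1)$ on one action and $o(1)$ on each of the others. The value is asymptotic to an explicit constant times $n^{2/3}\ln^{1/3}(m/n^{2/3})$, and a linear-time algorithm attains it up to a factor $1-o(1)$. If $\beta<2/3$, the single large probability is $1/2+o(1)$ and the value is $\Theta(n^{1/2}m^{1/4})$. Gaussian star polymatrix games behave differently: their optimal commitments are asymptotically pure if $\beta<k/(k-1)$, and have no large probability if $\beta>k/(k-1)$.

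## 1 Introduction

A defender who patrols against many independent attackers must commit to one randomized plan for all of them. The same holds for a leader facing one follower of unknown type. She then has two conflicting goals. Concentrating on one action keeps large the differences among the payoffs she gets from the possible responses. Mixing many actions averages these differences out, but gives her more control over which responses are played. We determine how this conflict is resolved in large random games.

**Related works.** With one follower, optimistic and pessimistic commitments can be computed in polynomial time (Conitzer and Sandholm 2006; von Stengel and Zamir 2010). With many types, even approximation is hard (Letchford, Conitzer, and Munagala 2009). De Nittis, Marchesi, and Gatti (2018) introduce one-level tree polymatrix games (OLTPGs) and star polymatrix games (SPGs), which correspond to Bayesian games with interdependent and independent types. They prove Poly-APX-hardness for both classes, already with two actions per follower. They also give an exact algorithm that enumerates the followers' action profiles, and they time it on random OLTPGs. The enumeration can be made polynomial if the leader has a fixed number of actions (see Personnat et al. 2025). Albert et al. (2025) use random Bayesian Stackelberg games to study whether learning the follower's type helps the leader. We know of no earlier analysis of the value or the shape of the optimal commitment in random games with many followers or types.

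More is known about random games without commitment. Gaussian bimatrix games typically have Nash equilibria of small support (Bárány, Vempala, and Vetta 2007). In square Gaussian zero-sum games, optimal strategies use about half of the actions and have no large entry (Jonasson 2004; Zhou 2026). Cosson and Massoulié (2026) study the value of such games.

Our tools come from high-dimensional probability. We combine Gordon's (1988) inequality with a quadratic penalty, after conditioning on a low-dimensional part of the solution. This follows the Moreau envelope method of Zhou et al. (2022). A cube-root scale, caused by points near a decision boundary, also occurs for maximum $\ell_1$-margin classifiers (Stojanovic, Donhauser, and Yang 2022). There, a sparse ground truth is planted in the data, whereas nothing is planted in our games. Our algorithm exploits the fact that the convex hull of many Gaussian vectors contains a large ball (Gluskin 1989). The interpolation in Section 4 follows Chernozhukov, Chetverikov, and Kato (2013).

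**Original contributions.** We consider $n$ followers with $k$ actions each, where $k\ge 2$ is fixed, a leader with $m=n^{\beta+o(1)}$ actions, and independent standard Gaussian payoffs. With high probability, the following holds in both the optimistic and the pessimistic case. The constant $c$ is explicit and depends only on $k$.

| Class | Range | Leader's value | Limit of the largest probability |
|---|---|---|---|
| OLTPG | $\beta>2/3$ | $\sim(4cn/3)^{2/3}\ln^{1/3}(m/n^{2/3})$ | $1/3$ |
| OLTPG | $0<\beta<2/3$ | $\Theta(n^{1/2}m^{1/4})$ | $1/2$ |
| SPG | $0<\beta<k/(k-1)$ | $\sim n\sqrt{2(\beta/k)\ln n}$ | $1$ |
| SPG | $\beta>k/(k-1)$ | $\sim n\sqrt{2(\beta-1)\ln n}$ | $0$ |

In every row, the second-largest probability tends to zero. Thus, in an OLTPG, the leader singles out exactly one action, and its limiting probability does not depend on $k$. This holds for all near-optimal commitments.

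For OLTPGs with $\beta>2/3$, we also give a linear-time algorithm with approximation ratio $1-o(1)$, in contrast with the worst-case hardness. Finally, the table separates OLTPGs from SPGs, which share the same worst-case hardness result.

## 2 Problem Formulation

Let $n$ denote the number of followers, and let $\Delta$ be the simplex of the leader's mixed strategies in $\mathbb R^m$. An OLTPG is given by two matrices $G,U\in\mathbb R^{nk\times m}$. If the leader plays $j$ and follower $p$ plays $a$, the follower gets $G_{(p,a),j}$ and the leader gets $U_{(p,a),j}$. The leader's payoffs are summed over the followers. The game is an SPG if $U_{(p,a),j}=u_{a,j}$ does not depend on $p$.

**Definition 1.** In a *Gaussian OLTPG*, all entries of $G$ and $U$ are independent $N(0,1)$ variables. In a *Gaussian SPG*, all entries of $G$ and $u$ are.

For $y,v\in\mathbb R^{nk}$, let
$$F^+(y,v)=\sum_{p=1}^n\max\Big\{v_{p,a}:a\in\arg\max_{a'}y_{p,a'}\Big\},$$
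and define $F^-$ by replacing the outer maximum with a minimum. The leader's optimistic and pessimistic utilities and values are
$$f^\pm(x)=F^\pm(Gx,Ux),\qquad V^\pm=\sup_{x\in\Delta}f^\pm(x).$$
An optimistic leader-follower equilibrium (O-LFE) maximizes $f^+$. An $\alpha$-approximate pessimistic one (P-LFE) satisfies $f^-(x)\ge V^--\alpha$. Dividing by $n$ gives the utilities in the Bayesian game with $n$ equally likely types.

The function $F^+$ is upper semicontinuous. The functions $f^\pm$ are defined on all of $\mathbb R^m$ and are positively homogeneous. At a fixed $x$ they agree almost surely, and we write $f(x)$. Since $\mathbb Ef(x)=0$, the value measures what the leader gains by adapting her commitment to the game. Adding a constant to all payoffs, or rescaling them by a positive factor, does not change the optimal commitments.

**Conventions.** We fix $k\ge2$ and $\beta>0$, and let $n\to\infty$ with $m=n^{\beta+o(1)}$. We write $\ell=\ln n$, and "w.h.p." means with probability tending to one. Asymptotic statements about random quantities hold in probability. Constants $C$ depend only on $k$ and $\beta$. The Euclidean norm is $\|\cdot\|$, and $x_{(1)}\ge x_{(2)}\ge\cdots$ are the sorted entries of $x$. Let $\mathcal E$ be the event that all payoffs lie in $[-\ell,\ell]$. It holds w.h.p.

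**Definition 2.** Let $S=\min\{m,n^{2/3}\}$. Near-optimal commitments are *$w$-spiked* if, for every $\epsilon\in(0,1)$, there is $\delta>0$ such that, w.h.p., every $x\in\Delta$ with $f^+(x)\ge(1-\delta)V^+$ satisfies
$$|x_{(1)}-w|\le\epsilon\qquad\text{and}\qquad\sum_{2\le i\le S^{1-\epsilon}}x_{(i)}\le\epsilon .$$

Whenever we prove this property, we also prove $V^-/V^+\to1$. It then applies to every O-LFE and to every $\alpha$-approximate P-LFE with $\alpha=o(V^+)$.

**Example 1.** In a Gaussian OLTPG, the utilities $f(e_1),\dots,f(e_m)$ of the pure commitments are independent $N(0,n)$ variables. The best of them is $(1+o(1))\sqrt{2n\ln m}$. We will see that mixing improves on this by a power of $n$.

Next, we collect the estimates used throughout. Let $g\in\mathbb R^k$ be standard Gaussian, with maximizer $a^*$. Its *gaps* are $\Gamma_a=g_{a^*}-g_a$, and $\Gamma=\min_{a\ne a^*}\Gamma_a$. With $\xi\sim N(0,2)$, put
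$$\mu=\mathbb E\max_a g_a,\qquad c=\mu\,\mathbb E\,\xi_+^{3/2},\qquad \nu=\mu\,\mathbb E\,\xi_+=\mu/\sqrt\pi .$$

We use Bernstein's inequality in the following form. If $X_1,\dots,X_n$ are i.i.d. and $\mathbb E|X_1|^j\le s\,C^jj!$ for all $j\ge2$, then, with probability at least $1-2e^{-t}$,
$$\Big|\sum_p(X_p-\mathbb EX_p)\Big|\le C'(\sqrt{nst}+t).\tag{1}$$
For this and the other standard inequalities named below, see Boucheron, Lugosi, and Massart (2013).

**Lemma 1.** *Let $X(x)$ be the contribution of one follower to $f(x)$ in a Gaussian OLTPG.*

*(a) Let $\psi\ge0$ be integrable on $(0,\infty)$. Both $\mathbb E\psi(\Gamma/\tau)$ and $\mathbb E\sum_{a\ne a^*}\psi(\Gamma_a/\tau)$ are at most $C\tau\int\psi$ for all $\tau>0$. Both equal $(\mu+o(1))\tau\int\psi$ as $\tau\to0$.*

*(b) If $x,x'\ne0$ form an angle $\theta$, then*
$$\mathbb E(X(x)-X(x'))^2=\|x-x'\|^2+2\langle x,x'\rangle\chi(\theta),$$
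*where $0\le\chi(\theta)\le C\theta$ and $\chi(\theta)/\theta\to\nu$ as $\theta\to0$.*

*(c) If $\|x\|,\|x'\|\le1$, then $\mathbb E|X(x)-X(x')|^j\le C^jj!\,\|x-x'\|$ for all $j\ge2$. Hence, with probability at least $1-2e^{-t}$,*
$$|f(x)-f(x')|\le C\big(\sqrt{n\|x-x'\|t}+t\big).\tag{2}$$

*Proof.* (a) Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. At $s>0$, the density of $\Gamma$ and the intensity of the points $\{\Gamma_a\}_{a\ne a^*}$ are, respectively,
$$k(k-1)\int\varphi(r+s)\varphi(r)\Phi(r)^{k-2}dr,\qquad k(k-1)\int\varphi(r)\varphi(r-s)\Phi(r)^{k-2}dr .$$
Both are bounded and continuous. Integration by parts shows that both equal $\mu$ at $s=0$. Rescaling $s$ by $\tau$ and using dominated convergence gives the claim.

(b) Let $\chi(\theta)$ be the probability that the best responses to $x$ and $x'$ differ. Given $G$, the variable $X(x)-X(x')$ is a centered Gaussian. Its variance is $\|x-x'\|^2$ if the responses agree, and $\|x\|^2+\|x'\|^2$ otherwise. This gives the identity.

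Each pair of actions is ranked differently at $x$ and $x'$ with probability $\theta/\pi$, so $\chi(\theta)\le C\theta$. For small $\theta$, the two responses are distributed as the maximizers of $g$ and $g+\tau g'$, where $\tau=\tan\theta$ and $g'$ is an independent copy of $g$. Thus $\chi(\theta)$ lies between the two quantities in (a) for $\psi(s)=\Pr(\xi>s)$.

(c) The claim is immediate if one vector is zero. Otherwise, let $\rho=\max\{\|x\|,\|x'\|\}$ and note that $\rho\theta\le\pi\|x-x'\|$. By the conditional description above, the $j$-th moment is at most $C^jj!(\|x-x'\|^j+\rho^j\theta)$. This proves the moment bound, and (1) gives (2). $\square$

We discretize the leader's strategies with mesh $\zeta=(nm)^{-10}$. Let $H_d$ be the set of nonnegative $h\in\zeta\mathbb Z^m$ with $\|h\|_1\le1$ and at most $d$ nonzero entries. Then $|H_d|\le e^{Cd\ell}$. We put $t_d=d\ell^{3/2}$, so that, for every constant $C$,
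$$\sum_{d\ge1}e^{Cd\ell-t_d}\to0.\tag{3}$$
For $x\in\Delta$, let $\bar x\in H_m$ be obtained by rounding each entry down. For $h\in H_m$, let $h^{[d]}$ keep the $d$ largest entries of $h$, with ties resolved by index, and set the others to zero. Since $h_{(i)}\le1/i$, we have $\|h-h^{[d]}\|\le d^{-1/2}$.

The next lemma bounds what can be gained with few actions.

**Lemma 2.** *In a Gaussian OLTPG, w.h.p., for every power of two $d\le m$ and every $h\in H_d$,*
$$|f(h)|\le C\ell^2\big(\sqrt n\,d^{1/4}+d\big).$$

*Proof.* Put $h^{[1/2]}=0$. For every power of two $i\le m$ and every $h\in H_i$, apply (2) to $h$ and $h^{[i/2]}$ with $t=t_i$. By (3), w.h.p. all these increments are at most $C\ell^2(\sqrt n\,i^{1/4}+i)$. For $h\in H_d$, sum the increments along $0,h^{[1]},h^{[2]},h^{[4]},\dots,h^{[d]}=h$. $\square$

The following is a standard form of Gordon's inequality.

**Lemma 3** (Gordon 1988; see also Thrampoulidis, Oymak, and Hassibi 2015). *Let $A$ be a standard Gaussian $r\times s$ matrix, and let $g\in\mathbb R^r$ and $\gamma\in\mathbb R^s$ be independent standard Gaussian vectors. For every compact $K\subset\mathbb R^s\times\mathbb R^r$,*
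$$\Pr\big(\exists(z,v)\in K:Az=v\big)\le2\Pr\Big(\exists(z,v)\in K:\big\|\,\|z\|g-v\big\|\le\langle\gamma,z\rangle\Big).$$

*Proof.* Let $g_0$ be an independent $N(0,1)$ variable. For $(z,v)\in K$ and unit vectors $u$, consider the processes $\langle u,Az\rangle+g_0\|z\|$ and $\|z\|\langle u,g\rangle-\langle\gamma,z\rangle$. Their covariances differ by
$$(1-\langle u,u'\rangle)(\|z\|\|z'\|-\langle z,z'\rangle)\ge0,$$
with equality when $z=z'$. Subtract $\langle u,v\rangle$ from both, maximize over $u$, and minimize over $K$. By Gordon's comparison theorem, $\min_K(\|Az-v\|+g_0\|z\|)$ stochastically dominates $\min_K(\|\,\|z\|g-v\|-\langle\gamma,z\rangle)$. The first minimum is nonpositive whenever $g_0\le0$ and $Az=v$ has a solution in $K$. $\square$

Finally, we record the cost of changing best responses. Let $y\in\mathbb R^{nk}$ have gaps $\Gamma_{p,a}$, and let $\rho>0$. Suppose that each $a_p$ maximizes the $p$-th block of $\rho y+q$. Then $\rho\Gamma_{p,a_p}\le q_{p,a_p}-q_{p,a_p^*}\le\sqrt2\|q_p\|$, and therefore
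$$\sum_p\Gamma_{p,a_p}^2\le2\|q\|^2/\rho^2.\tag{4}$$

## 3 Finding a Near-Optimal Commitment When the Leader Has Many Actions

In this section $\beta>2/3$. We put
$$L=\ln(m/n^{2/3})=(\beta-\tfrac23+o(1))\ell,\qquad V^*=(4cn/3)^{2/3}L^{1/3}.$$

First, we give an algorithm. It starts from the leader's first action and selects the followers who are nearly indifferent and whose second choice is better for the leader. It then mixes in many other actions that, on average, push these followers toward their second choice. We write $G_j$ for the $j$-th column of $G$.

> **Algorithm 1** SPIKED-COMMITMENT
>
> 1. Set $\tau:=(48L/(cn))^{1/3}$ and $r:=\lceil n^{2/3}\ell^{10}\rceil$.
> 2. For every follower $p$, find her best and second-best responses $a_p$ and $b_p$ to action $1$. Set $\Gamma_p:=G_{(p,a_p),1}-G_{(p,b_p),1}$ and $\xi_p:=U_{(p,b_p),1}-U_{(p,a_p),1}$.
> 3. Set $T:=\{p:\Gamma_p^2\le\tau^2\xi_p\}$.
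> 4. Define $q\in\mathbb R^{nk}$ by $q_{p,b_p}:=\Gamma_p/2$ and $q_{p,a_p}:=-\Gamma_p/2$ for $p\in T$, with all other entries zero.
> 5. For $j=2,\dots,m$, compute the score $s_j:=\langle G_j,q\rangle/\|q\|$.
> 6. Let $y$ be uniform on the $r$ actions with the highest scores, and let $\bar s$ be their mean score.
> 7. Set $\lambda:=(1+1/\ell)\|q\|/\bar s$ and return $x:=(e_1+\lambda y)/(1+\lambda)$.

If $r\ge m$, $q=0$, or $\bar s\le0$, the algorithm returns $e_1$. With linear-time selection, it uses $O(nm)$ operations on real numbers, which is linear in the number of payoffs.

**Theorem 4.** *In a Gaussian OLTPG with $\beta>2/3$, the output of Algorithm 1 satisfies $f^-(x)\ge(1-o(1))V^*$ w.h.p.*

*Proof.* The pairs $(\Gamma_p,\xi_p)$ are i.i.d. copies of $(\Gamma,\xi)$, with independent components. Apply Lemma 1(a) with $\psi(s)=\mathbb E[\xi\mathbf 1\{s^2\le\xi\}]$ and with $\psi(s)=\frac{s^2}2\Pr(s^2\le\xi)$. This gives the means of $\sum_{p\in T}\xi_p$ and $\|q\|^2/\tau^2$. The same lemma bounds their variances by $O(n\tau)$. Since $n\tau\to\infty$, Chebyshev's inequality yields
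$$\sum_{p\in T}\xi_p=(1+o(1))\,cn\tau=(3+o(1))V^*,\qquad\|q\|^2=(1+o(1))\frac{cn\tau^3}6=(8+o(1))L.$$

Given the first columns of $G$ and $U$, the scores are independent standard Gaussians. For fixed $\epsilon\in(0,1)$, the number of scores above $(1-\epsilon)\sqrt{2L}$ is binomial, with mean at least $n^{2/3}e^{\epsilon L-o(\ell)}$. This is much larger than $r$, so $\bar s\ge(1-\epsilon)\sqrt{2L}$ w.h.p. Conversely,
$$\bar s\le\sqrt{2L}+\frac1r\sum_j(s_j-\sqrt{2L})_+,$$
and the last term has mean at most $me^{-L}/r=o(1)$. Hence $\bar s=(1+o(1))\sqrt{2L}$ and $\lambda\to2$.

The components of the columns $G_2,\dots,G_m$ orthogonal to $q$ are independent of the scores. Therefore
$$(1+\lambda)Gx=G_1+(1+1/\ell)q+\lambda\omega,$$
where, given the first columns and the scores, every entry of $\omega$ is a centered Gaussian with variance at most $1/r$. The same is true of $Uy$. So, w.h.p.,
$$\lambda\le3,\qquad\|\omega\|_\infty\le\kappa,\qquad\|Uy\|_\infty\le\kappa,\qquad\text{where }\kappa=n^{-1/3}\ell^{-4}.$$

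Call $b_p$ the intended response if $p\in T$, and $a_p$ otherwise. In the vector $G_1+(1+1/\ell)q$, the intended response beats every other action of $p$ by at least $\Gamma_p/\ell$. It is thus the unique best response to $x$ unless $\Gamma_p\le6\ell\kappa$. By Lemma 1(a) and Chebyshev's inequality, w.h.p. there are at most $Cn\ell\kappa$ such exceptions. On $\mathcal E$, we obtain
$$(1+\lambda)f^-(x)\ge\sum_pU_{(p,a_p),1}+\sum_{p\in T}\xi_p-2\ell\cdot Cn\ell\kappa-3n\kappa .$$
The first sum is $N(0,n)$, and the last two terms are $o(n^{2/3})$. The right-hand side is $(3+o(1))V^*$, and $1+\lambda\to3$. $\square$

Now we show that no commitment does asymptotically better, and that every commitment that does as well has the same shape.

**Theorem 5** (One-third law). *In a Gaussian OLTPG with $\beta>2/3$, w.h.p.,*
$$V^\pm=(1+o(1))\Big(\frac{4cn}3\Big)^{2/3}\ln^{1/3}\frac m{n^{2/3}} .$$
*Moreover, near-optimal commitments are $\frac13$-spiked.*

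*Proof.* Fix $\eta\in(0,1/10)$. The $o(\cdot)$ terms below may depend on $\eta$, but they are uniform over commitments.

*Splitting a commitment.* Let $D$ be the set of powers of two in $[n^{2/3-2\eta},n^{2/3-\eta}]$. For large $n$, we have $|D|\ge\eta\ell$. For every $x\in\Delta$,
$$\sum_{d\in D}d\,\|\bar x-\bar x^{[d]}\|^2=\sum_i\bar x_{(i)}^2\sum_{d\in D,\,d<i}d\le2\sum_i i\,\bar x_{(i)}^2\le2 .$$
So we can choose $d\in D$ such that $h=\bar x^{[d]}$ and $\sigma=\|\bar x-h\|$ satisfy
$$d\sigma^2\le2/(\eta\ell).\tag{5}$$
Call $(d,h,\sigma)$ the *signature* of $x$. Since $\sigma^2$ is a multiple of $\zeta^2$, there are at most $e^{Cd\ell}$ signatures with a given $d$.

Fix a signature, and put
$$t=t_d,\quad\rho=\sqrt{\|h\|^2+\sigma^2}\in(0,1],\quad s=\sqrt{2L+4\eta\ell},\quad R=(1-\|h\|_1)s+\ell^{1/3}.$$
Let $Z$ be the set of $z\in H_m$ that vanish on the support of $h$ and satisfy $\|z\|=\sigma$ and $\|z\|_1\le1-\|h\|_1$. Every $x$ with this signature has $\bar x-h\in Z$.

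*Width of the small entries.* Let $\gamma\in\mathbb R^m$ be standard Gaussian, and let $(\gamma-s)_+$ be taken entrywise. Then
$$\mathbb E\|(\gamma-s)_+\|^2\le me^{-s^2/2}=n^{2/3-2\eta}\le d.$$
By Gaussian concentration, $\|(\gamma-s)_+\|\le\sqrt d+\sqrt{2t}\le3\sqrt t$ with probability at least $1-e^{-t}$. Moreover, (5) gives $\sigma\sqrt t\le\sqrt{2/\eta}\,\ell^{1/4}$. On this event, for large $n$ and all $z\in Z$,
$$\langle\gamma,z\rangle\le s\|z\|_1+3\sigma\sqrt t\le R-1.\tag{6}$$

*Comparison.* Let $A$ be the $2nk\times m$ matrix obtained by stacking $G$ and $U$. Put
$$W=(6c^2n^2\rho R^2)^{1/3}+\epsilon_nV^*,$$
where $\epsilon_n\to0$ will be chosen independently of the signature. Define the compact set
$$\Omega=\{\omega\in\mathbb R^{2nk}:\|\omega\|_\infty\le\ell,\ F^+(\omega)\ge f(h)+W\}.$$
Call the signature *bad* if $\mathcal E$ holds and some $x$ with this signature has $f^+(x)\ge f(h)+W$. In that case $Ax\in\Omega$ and $\|A(x-\bar x)\|\le1$. Hence some $z\in Z$ has $\operatorname{dist}(Ah+Az,\Omega)\le1$.

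Condition on the columns of $A$ in the support of $h$. This fixes $Ah$ and $\Omega$. Apply Lemma 3 to the remaining columns, with
$$K=Z\times\{v:\operatorname{dist}(Ah+v,\Omega)\le1\}.$$
Using (6) and removing the conditioning, we get
$$\Pr(\text{bad})\le2e^{-t}+2\Pr\big(\operatorname{dist}(Ah+\sigma g,\Omega)\le R\big),\tag{7}$$
where $g\in\mathbb R^{2nk}$ is standard Gaussian and independent of $A$.

*The auxiliary problem.* Write $Ah+\sigma g=\rho(y,v)$. Then $y$ and $v$ are independent standard Gaussian vectors in $\mathbb R^{nk}$. Let $a_p^*$ and $\Gamma_{p,a}$ be the maximizers and gaps of $y$. Define
$$\tau=\Big(\frac{6R^2}{cn\rho^2}\Big)^{1/3},\qquad\Psi_p=\sum_{a\ne a_p^*}\Big(v_{p,a}-v_{p,a_p^*}-\frac{\Gamma_{p,a}^2}{\tau^2}\Big)_+ .$$
Every action $a$ satisfies $v_{p,a}\le v_{p,a_p^*}+\Psi_p+\Gamma_{p,a}^2/\tau^2$. Take any $\omega$ within distance $R$ of $\rho(y,v)$, and sum this inequality over the optimistic responses at $\omega$. By (4) and the Cauchy–Schwarz inequality,
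$$F^+(\omega)-f(h)\le\Big(\rho\sum_pv_{p,a_p^*}-f(h)\Big)+\rho\sum_p\Psi_p+\frac{2R^2}{\rho\tau^2}+\sqrt nR.\tag{8}$$
The right-hand side does not depend on $\omega$. We bound its four terms.

For the first term, regard $g$ as the payoffs of an additional leader action. The term is then the difference between the utilities of $(h,\sigma)$ and $(h,0)$ in a Gaussian OLTPG. By (2), with probability at least $1-2e^{-t}$, it is at most
$$C(\sqrt{n\sigma t}+t)\le C\ell^2(\sqrt n\,d^{1/4}+d)=o(V^*).$$

For the second term, note that
$$cn\rho\tau=(6c^2n^2\rho R^2)^{1/3}\le C\rho^{1/3}V^*.$$
Lemma 1(a), with $\psi(r)=\mathbb E(\xi-r^2)_+^j$, gives $\mathbb E\Psi_p^j\le\tau C^jj!$ for all $j\ge1$. It also gives $\mathbb E\Psi_p=(\frac23c+o(1))\tau$ as $\tau\to0$. If $\rho\ge1/\ell$, then $\tau\to0$ uniformly. If $\rho<1/\ell$, then $n\rho\tau=o(V^*)$. In both cases, $n\rho\,\mathbb E\Psi_p\le\frac23cn\rho\tau+o(V^*)$. By (1), with probability at least $1-2e^{-t}$, the second term exceeds its mean by at most $C\rho(\sqrt{n\tau t}+t)=o(V^*)$.

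The third term equals $\frac13cn\rho\tau$. The fourth is $O(\sqrt{n\ell})=o(V^*)$.

Thus, if $\epsilon_n\to0$ slowly enough, the right-hand side of (8) is smaller than $W$ with probability at least $1-4e^{-t}$. By (7), the signature is bad with probability at most $10e^{-t}$.

*Conclusion.* By (3), w.h.p. no signature is bad. By Lemma 2, w.h.p. $f(h)=o(V^*)$ for all signatures. We also have $\rho\le\|h\|+o(1)$, $s^2\le2L(1+C\eta)$, and $(V^*)^3=\frac{16}9c^2n^2L$. Hence, w.h.p., every $x\in\Delta$ satisfies
$$\frac{f^+(x)}{V^*}\le\Big[(1+C\eta)\,\frac{27}4\,\|h\|\,(1-\|h\|_1)^2\Big]^{1/3}+o(1).\tag{9}$$

On the triangle $0\le a\le b\le1$, the function $\frac{27}4a(1-b)^2$ has maximum $1$, attained only at $a=b=\frac13$. Since $\|h\|\le\|h\|_1$ and $\eta$ is arbitrary, $V^+\le(1+o(1))V^*$. Together with Theorem 4 and $V^-\le V^+$, this determines both values.

Finally, fix $\epsilon$, and suppose that $f^+(x)\ge(1-\delta)V^+$. By (9) and compactness, taking $\delta$ and $\eta\le\epsilon/3$ small enough makes both $\|h\|$ and $\|h\|_1$ as close to $\frac13$ as we wish. Since
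$$\|h\|^2/\|h\|_1\le h_{(1)}\le\|h\|_1,\tag{10}$$
the entry $h_{(1)}$ is close to $\frac13$, and the other entries of $h$ have a small sum. Up to a total error of $m\zeta$, the vector $h$ consists of the $d$ largest entries of $x$, and $d\ge n^{2/3-2\eta}\ge S^{1-\epsilon}$. This proves the spike property. $\square$

**Discussion.** The constant $\frac13$ has a simple explanation. If one action has probability $w$, each change of response is worth an amount proportional to $w$. Relative to that action, the remaining mass can shift the followers' utilities by a vector of length proportional to $(1-w)/w$. Turning the $K$ most indifferent followers takes squared length of order $K^3/n^2$. The gain is thus proportional to $w^{1/3}(1-w)^{2/3}$, which is largest at $w=\frac13$. Theorem 4 also shows that the choice of the spike does not matter to first order: any action fixed in advance will do.

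## 4 Optimal Commitments When the Leader Has Few Actions

In this section $\beta<2/3$, and we put $M=n^{1/2}m^{1/4}$. Note that $M/m$ grows as a positive power of $n$. The nearly indifferent followers now outnumber the leader's actions, so she cannot steer them individually. Their total effect is governed by a central limit theorem, and this changes the size of the spike.

**Theorem 6** (One-half law). *In a Gaussian OLTPG with $0<\beta<2/3$, w.h.p., $V^+=\Theta(n^{1/2}m^{1/4})$ and $V^-=(1-o(1))V^+$. Moreover, near-optimal commitments are $\frac12$-spiked.*

*Proof.* Fix $\eta\in(0,1)$ with $\beta(\frac34+\frac\eta2)<\frac12$. Let $d$ be the power of two in $[m^{1-\eta},2m^{1-\eta})$, and put $\sigma=\ell d^{-1/2}=o(1)$.

*The limiting field.* Let $B$ be Lévy's Brownian motion on $\mathbb R^m$. This is the continuous centered Gaussian field with $B(0)=0$ and $\mathbb E(B(z)-B(z'))^2=\|z-z'\|$. Its law is invariant under permutations of the coordinates, and $B(\kappa\,\cdot)$ has the law of $\sqrt\kappa\,B$. Put
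$$Y=\{y\in\mathbb R^m:\ y\ge0,\ y_1=0,\ \|y\|_1\le1,\ \|y\|\le\sigma\},\qquad b=\mathbb E\max_YB .$$

We claim that $b=\Theta(m^{1/4})$. The set $Y$ contains $e^{m/C}$ vectors with entries in $\{0,1/m\}$ that pairwise differ in at least $m/8$ coordinates. Sudakov's inequality gives $b\ge m^{1/4}/C$.

For the upper bound, let $N(r)$ be the number of Euclidean balls of radius $r$ needed to cover the unit $\ell_1$ ball. By Schütt (1984), $\ln N(s/\sqrt m)$ is at most $Cm\ln(2/s)$ for $s\le1$, and at most $Cms^{-2}\ln(2s)$ for $s\ge1$. Dudley's inequality gives
$$\mathbb E\max_{\|z\|_1\le1}B(z)\le C\int_0^2\sqrt{\ln N(r)}\,\frac{dr}{\sqrt r}\le Cm^{1/4}.\tag{11}$$
The same integral over $[0,m\zeta]$ is $o(1)$. It bounds, up to a constant, the expected largest change in $B$ caused by rounding to the grid.

The main step is the following lemma.

**Lemma 7.** *Let $h\ne0$. Let $Z\subseteq H_m$ be a nonempty set of vectors $z$ orthogonal to $h$, with $\|z\|\le\sigma$ and $\|h\|_1+\|z\|_1\le1$. On $\mathcal E$, outside an event of probability at most $2e^{-t_d}$,*
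$$\max_{z\in Z}f(h+z)-f(h)=\sqrt{2\nu n\|h\|}\;\mathbb E\max_ZB+o(M).$$
*The error bound is deterministic and uniform in $h$ and $Z$.*

*Proof.* Let $X_{p,z}$ be the contribution of follower $p$ to $f(h+z)-f(h)$, multiplied by the indicator that all the leader's payoffs against $p$ lie in $[-\ell,\ell]$. The vectors $X_p\in\mathbb R^Z$ are i.i.d., and they are centered by the symmetry $U\mapsto-U$. We have $|X_{p,z}|\le2\ell$. By Lemma 1(c), $\mathbb E|X_{p,z}|^j\le C\sigma$ for $j=2,3$. On $\mathcal E$, the quantity of interest equals
$$Q=\max_z\sum_pX_{p,z}.$$

*Covariances.* We claim that, uniformly,
$$\mathbb E(X_{p,z}-X_{p,z'})^2=(2\nu\|h\|+o(1))\,\|z-z'\|.\tag{12}$$
First ignore the indicator, and apply Lemma 1(b) to $x=h+z$ and $x'=h+z'$. By orthogonality,
$$\|x\|^2\|x'\|^2\sin^2\theta=\|h\|^2\|z-z'\|^2+O(\sigma^2\|z-z'\|^2).$$
If $\|h\|\ge\sqrt\sigma$, then $\langle x,x'\rangle=(1+o(1))\|h\|^2$ and $\theta=(1+o(1))\|z-z'\|/\|h\|=o(1)$. This gives (12). If $\|h\|<\sqrt\sigma$, the bound $\theta\max\{\|x\|,\|x'\|\}\le\pi\|z-z'\|$ shows that the second moment is $O(\sqrt\sigma\,\|z-z'\|)$. This also gives (12).

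By the Cauchy–Schwarz inequality, the indicator changes the second moment by at most $C(me^{-\ell^2/2})^{1/2}=o(\zeta)$. This is negligible, because distinct points of $Z$ are at distance at least $\zeta$.

Let $\Xi\in\mathbb R^Z$ be an independent centered Gaussian vector with the covariance of $\sum_pX_p$. By (11), (12), and the Sudakov–Fernique inequality applied in both directions,
$$\mathbb E\max_z\Xi_z=\sqrt{2\nu n\|h\|}\;\mathbb E\max_ZB+o(M).\tag{13}$$

*Interpolation.* Let $\lambda=m\ell^2/M$, which is at most $1/\ell$ for large $n$. Define
$$\Lambda(v)=\frac1\lambda\ln\sum_ze^{\lambda v_z},\qquad w_z(v)=\frac{e^{\lambda v_z}}{\sum_{z'}e^{\lambda v_{z'}}}.$$
Then $0\le\Lambda(v)-\max_zv_z\le\lambda^{-1}\ln|Z|\le CM/\ell$. The third derivative of $\Lambda$ is $\lambda^2$ times a third joint central moment under the weights $w_z(v)$. Therefore
$$|D^3\Lambda(v)[a,a',a'']|\le C\lambda^2\sum_zw_z(v)\big(|a_z|^3+|a'_z|^3+|a''_z|^3\big).$$
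Changing $v$ by at most $2\ell$ in each coordinate multiplies each weight by at most $e^4$.

For $s\in[0,1]$, put $W_s=\sqrt s\sum_pX_p+\sqrt{1-s}\,\Xi$. Let $X'_p$ be an independent copy of $X_p$. For $s\in(0,1)$, Gaussian integration by parts gives
$$\frac d{ds}\mathbb E\Lambda(W_s)=\frac12\sum_p\mathbb E\Big(s^{-1/2}D\Lambda(W_s)[X_p]-D^2\Lambda(W_s)[X'_p,X'_p]\Big).$$
Expand the $p$-th term around $W^\circ=W_s-\sqrt sX_p$, which is independent of $X_p$ and $X'_p$. The term containing $D\Lambda(W^\circ)$ has mean zero. The two terms containing $D^2\Lambda(W^\circ)$ cancel in expectation. The remainder is at most
$$C\lambda^2\sum_zw_z(W^\circ)\big(|X_{p,z}|^3+|X'_{p,z}|^3\big)$$
in absolute value, and this has mean at most $C\lambda^2\sigma$. Summing over $p$ and integrating over $s$, we obtain
$$\big|\mathbb EQ-\mathbb E\max_z\Xi_z\big|\le CM/\ell+C\lambda^2n\sigma\le CM/\ell+C\ell^5m^{1+\eta/2}=o(M),\tag{14}$$
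by the choice of $\eta$. In particular, $0\le\mathbb EQ\le CM$.

*Concentration.* The summands are centered and bounded by $2\ell$, and their total variance is at most $Cn\sigma$ for each $z$. By the two-sided form of Talagrand's inequality (Klein and Rio 2005), with probability at least $1-2e^{-t}$,
$$|Q-\mathbb EQ|\le C\big(\sqrt{(n\sigma+\ell\,\mathbb EQ)t}+\ell t\big).$$
For $t=t_d$, we have $\sqrt{n\sigma t}=\ell^{5/4}\sqrt n\,d^{1/4}=o(M)$ and $\ell t=o(M)$. So the deviation is $o(M)$, and the lemma follows from (13) and (14). $\square$

We return to the theorem, and put $V^\circ=b\sqrt{\nu n/2}=\Theta(M)$.

*Lower bound.* Apply Lemma 7 with $h=e_1/2$ and $Z=H_m\cap\frac12Y$. Rounding down maps $\frac12Y$ into $Z$, so $\mathbb E\max_ZB=b/\sqrt2-o(1)$. Moreover, $f(h)\sim N(0,n/4)$ is $o(M)$. Thus, w.h.p., some $z\in Z$ has $f(h+z)\ge(1-o(1))V^\circ$.

Almost surely, no follower is tied at any of these finitely many points. Dividing $h+z$ by its $\ell_1$ norm, which is at most one, gives a mixed strategy whose utility is no smaller. Hence $V^-\ge(1-o(1))V^\circ$.

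*Rounding.* Fix $u\in H_m$ with $\|u\|_1\ge\frac12$, so that $\|u\|\ge1/(2\sqrt m)$. Call a follower *fragile* at $u$ if her two best utilities at $u$ differ by at most $2\ell m\zeta$. By Lemma 1(a), this has probability at most $1/n$. So the probability that at least $r$ followers are fragile is at most $1/r!$. By a union bound, w.h.p. fewer than $\lceil m\ell^2\rceil$ followers are fragile at each such $u$.

On $\mathcal E$, a follower who is not fragile at $\bar x$ has the same unique best response to $x$ and to $\bar x$. Therefore, w.h.p., for all $x\in\Delta$,
$$f^+(x)\le f(\bar x)+O(m\ell^3)=f(\bar x)+o(M).$$

*Upper bound.* For nonzero $h\in H_d$, let $Z_h$ be the set of $z\in H_m$ that vanish on the support of $h$ and satisfy $\|z\|\le d^{-1/2}$ and $\|z\|_1\le1-\|h\|_1$. Put $\kappa=\max\{1-\|h\|_1,1/\ell\}$. After a permutation of the coordinates, $Z_h\subseteq\kappa Y$. Hence $\mathbb E\max_{Z_h}B\le\sqrt\kappa\,b$.

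By (3), w.h.p. Lemma 7 holds for all pairs $(h,Z_h)$ at once. By Lemma 2, w.h.p. $f(h)=o(M)$ for all $h\in H_d$. Every $x\in\Delta$ has $\bar x-h\in Z_h$ for $h=\bar x^{[d]}$. Thus, w.h.p., for all $x\in\Delta$,
$$\frac{f^+(x)}{V^\circ}\le\sqrt{4\|h\|(1-\|h\|_1)}+o(1).$$
Since $\|h\|\le\|h\|_1\le1$, the square root is at most one, with equality only when both norms equal $\frac12$. This proves $V^\pm=(1+o(1))V^\circ$.

Given $\epsilon$, take $\eta\le\epsilon$, so that $d\ge S^{1-\epsilon}$. The spike property now follows from compactness and (10), as in Theorem 5. $\square$

## 5 Optimal Commitments in Star Polymatrix Games

In an SPG, the leader cares only about how many followers choose each action. Steering $o(n)$ of them no longer compensates for moving a constant amount of probability away from her best action. We show that she either plays an almost pure strategy or spreads her probability over at least $n^{1-o(1)}$ actions.

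**Theorem 8.** *In a Gaussian SPG with $\beta>0$, w.h.p.,*
$$V^\pm=(1+o(1))\,n\sqrt{2\max\{\beta/k,\ \beta-1\}\ln n}.$$
*Moreover, w.h.p., the following holds for all $x\in\Delta$ with $f^+(x)\ge V^--1$. These include every O-LFE and every $1$-approximate P-LFE.*

- *If $\beta<k/(k-1)$, then $x_{(1)}=1-o(1)$.*
- *If $\beta>k/(k-1)$, then $x_{(1)}\le\|x\|\le n^{-1/2+o(1)}$.*

*Proof.* Fix a small $\eta\in(0,1/4)$. Call $x\in\Delta$ *concentrated* if $\|x\|\ge n^{-1/2+\eta}$, and *diffuse* otherwise. Let $u_a\in\mathbb R^m$ be the $a$-th row of $u$, and put $\hat u=\frac1k\sum_au_a$.

*Concentrated commitments.* Call a followers' profile *unbalanced* if the number of followers choosing some action differs from $n/k$ by at least $C_0n^{1-\eta/2}$, where $C_0$ is a large constant. We claim that, w.h.p., no concentrated $x$ has an unbalanced profile of best responses.

Apply Lemma 3 to $G$. Let $K$ be the compact set of pairs $(x,v)$ such that $x$ is concentrated, $\|v\|_\infty\le\ell$, and $v$ has an unbalanced profile of maximizers. It suffices to show that the event on the right-hand side of Lemma 3 has probability $o(1)$.

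W.h.p., $\langle\gamma,x\rangle\le\ell$ on $\Delta$. By (4), that event then yields an unbalanced profile $(a_p)$ with
$$\sum_p\Gamma_{p,a_p}^2\le2\ell^2n^{1-2\eta},$$
where the gaps are those of $g$. At most $2\ell^2n^{1-\eta}$ followers can have $\Gamma_{p,a_p}>n^{-\eta/2}$. By Lemma 1(a), w.h.p. at most $Cn^{1-\eta/2}$ followers have a nonzero gap of size at most $n^{-\eta/2}$. So $(a_p)$ differs from $(a_p^*)$ in at most $Cn^{1-\eta/2}$ places. In $(a_p^*)$, w.h.p. each action occurs $n/k+O(\ell\sqrt n)$ times. For large $C_0$, this contradicts unbalancedness and proves the claim.

Consequently, w.h.p., all concentrated $x$ satisfy
$$f^\pm(x)=n\langle\hat u,x\rangle+O(\ell n^{1-\eta/2}).\tag{15}$$
The entries of $\hat u$ are independent $N(0,1/k)$ variables, and pure strategies are concentrated. The best concentrated commitment is therefore worth $(1+o(1))\,n\sqrt{2\beta\ell/k}$.

*Diffuse commitments.* Let $s=\sqrt{2((\beta-1)_++3\eta)\ell}$. Then $\mathbb E\|(u_a-s)_+\|^2\le me^{-s^2/2}\le n^{1-3\eta+o(1)}$. By Markov's inequality, w.h.p., every diffuse $x$ and every $a$ satisfy
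$$\langle u_a,x\rangle\le s+\|x\|\,\|(u_a-s)_+\|\le s+o(1).$$
Hence $f^+(x)\le n(s+o(1))$.

*Steering all the followers.* Suppose that $\beta>1$ and $2\eta<\beta-1$. Let $J$ be the set of actions $j$ with
$$u_{1,j}\ge\sqrt{2(\beta-1-2\eta)\ell}\qquad\text{and}\qquad\sum_pG_{(p,1),j}\ge\sqrt n .$$
Each action belongs to $J$ independently, with probability $n^{1+2\eta-\beta+o(1)}$. So $|J|\ge n^{1+\eta}$ w.h.p. Let $x$ be uniform on $J$, and condition on $u$ and on the sums $\sum_pG_{(p,1),j}$.

Each entry $(Gx)_{p,a}$ is then Gaussian with variance at most $1/|J|$. Its mean is at least $n^{-1/2}$ if $a=1$, and zero otherwise. W.h.p., all deviations from these means are at most $\ell n^{-(1+\eta)/2}=o(n^{-1/2})$. Thus every follower strictly prefers action $1$, and
$$f^-(x)\ge n\sqrt{2(\beta-1-2\eta)\ell}.$$
Letting $\eta\to0$ in the three estimates proves the formula for $V^\pm$.

*Shape.* Let $f^+(x)\ge V^--1$. If $\beta>k/(k-1)$, then $\beta-1>\beta/k$. So, for every fixed $\eta$, w.h.p. every such $x$ is diffuse.

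If $\beta<k/(k-1)$, choose $\eta$ with $(\beta-1)_++3\eta<\beta/k$. Then $x$ is concentrated. Comparing it with the best pure strategy through (15) gives
$$\langle\hat u,x\rangle\ge\hat u_{(1)}-O(\ell n^{-\eta/2}).$$
The gap between the two largest of $m$ independent standard Gaussians, multiplied by $\sqrt{2\ln m}$, converges in law to an exponential variable. Hence $\hat u_{(1)}-\hat u_{(2)}\ge1/\ell$ w.h.p. It follows that $1-x_{(1)}=O(\ell^2n^{-\eta/2})$. $\square$

## 6 Conclusions and Future Works

We studied optimal commitment against many independent followers, with Gaussian payoffs, a fixed number of actions per follower, and polynomially many actions for the leader. In OLTPGs with $\beta\ne2/3$, near-optimal commitments have exactly one large probability. It tends to $\frac12$ when $\beta<2/3$ and to $\frac13$ when $\beta>2/3$. In the latter case, a linear-time algorithm is asymptotically optimal. In SPGs, the largest probability instead drops from $1$ to $0$ as $\beta$ crosses $k/(k-1)$. The same statements hold for the corresponding Bayesian games with a uniform prior.

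Three questions remain open. First, our results on the shape of the commitment do not cover the two thresholds. Second, for OLTPGs with $\beta<2/3$, we know neither the leading constant of the value nor a polynomial-time algorithm with ratio $1-o(1)$. Third, the proofs rely on Gaussian payoffs and fixed $k$. They do not cover the testbed of De Nittis, Marchesi, and Gatti (2018), in which payoffs are uniform and $k=m$.
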